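# Towards a Simpler Excess Risk Analysis of Lookahead on Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Yan, Yuan, Feng and Yan [1] bounded the optimization error and the excess risk of lookahead on strongly convex problems. We give a short, self-contained proof of both bounds. It keeps their learning rates and constants, and covers every interpolation weight, inner-loop length and condition number. The proof consists of a telescoping sum, an explicitly solvable scalar recursion, and a reflection of the output through the empirical minimizer. It does not use the stability of lookahead. This also repairs the original argument, because the generalization bound on which it rests needs an additional step-size condition. We prove that bound under such a condition and give a counterexample without it.

## 1 Introduction

Lookahead [2] runs $k$ steps of SGD and then moves a fraction $\alpha$ of the way from its starting point to the result. The main result of [1], by which we mean its strongly convex guarantee, bounds the excess risk of this method (Corollary 1 there). It is obtained by adding an optimization bound (Theorem 1 there) to a generalization bound (Theorem 2 there). Each of those two proofs unrolls an inner and an outer recursion and estimates the resulting sums of products by integrals. The second also couples two runs of the algorithm and invokes a contraction lemma.

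Two observations remove most of this work.

1. **An inner loop obeys the same recursion as a single SGD step**, with the noise divided by about $k$. The contraction factor then no longer depends on $k$, and the outer recursion has an explicit solution.
2. **The distance to the empirical minimizer already controls the excess risk.** By smoothness, the output and its mirror image have average risk close to that of the minimizer. The mirror image cannot have risk below the optimum, so the output cannot have risk far above it.

Sec. 2 reviews earlier work, Sec. 3 fixes the setting, and Sec. 4 states the results. Appendix A discusses their limits, Appendix B proves two lemmas, and Appendix C completes the proofs. The proof of the main theorem consists of Eqn. (3), Appendix B and Appendix C.1.

## 2 Related Work

**Lookahead.** The closest work is [1], which contains the only earlier argument for these bounds that we know of. Li and Lei [3] later removed the Lipschitz assumption by using on-average stability. Their strongly convex result requires $2\log 2/(k\lambda)\le\eta\le1/L$, so it does not cover the decaying schedule of [1].

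**Optimization error.** Our one-step inequality and the use of convexity for the slow update are standard and also appear in [1]. The telescoping weights are due to Lacoste-Julien, Schmidt and Bach [4]. Scalar recursions with three such rate regimes go back to Chung [5].

**Generalization error.** The replace-one argument and the stability of strongly convex empirical minimizers come from [6, 7]. Bounding the risk of an approximate minimizer through the exact one is also an established idea. It costs the square root of the optimization error in [7, 8], and Lei and Ying [9] obtain a linear cost for smooth losses. Lemma 2 is a bound of the latter kind, derived by reflection with constants small enough to recover those of [1]. The coupling in Theorem 2 is that of Hardt, Recht and Singer [10].

**Lower bounds.** Our counterexample adapts the loss of Amir, Koren and Livni [11], which builds on [7, 12]. Waiting until SGD has drawn every training sample is a device used in [13].

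## 3 Notations and Preliminaries

Let $\mathcal S=(z_1,\dots,z_n)$ be an i.i.d. sample and $\ell(\theta;z)$ a loss with $\theta\in\mathbb R^d$. Write $F(\theta)=\mathbb E_z\ell(\theta;z)$, assumed finite, $F_{\mathcal S}(\theta)=\frac1n\sum_i\ell(\theta;z_i)$ and $\theta^*_{\mathcal S}=\operatorname{argmin}F_{\mathcal S}$.

**Algorithm.** Fix $\theta_0$, $\alpha\in(0,1]$ and integers $k,T\ge1$. Round $t=1,\dots,T$ resets the fast weights to $v_{(t-1)k}=\theta_{t-1}$ and computes

$$
v_{m+1}=v_m-\eta_m\nabla\ell(v_m;z_{i_m})\quad\big((t-1)k\le m<tk\big),\qquad
\theta_t=(1-\alpha)\theta_{t-1}+\alpha v_{tk}. \tag{1}
$$

The indices $i_m$ are independent and uniform on $\{1,\dots,n\}$. The symbols $v_m$ always refer to the round under discussion.

**Assumption 1.** Each $\ell(\cdot;z)$ is $L$-smooth and $F_{\mathcal S}$ is $\lambda$-strongly convex. Moreover, $\|\nabla\ell(\cdot;z)\|\le G$ on a convex set $\Omega$ that contains the iterates and $\theta_{\mathcal S}^*$ for every sample.

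These are the hypotheses of [1]. We impose the gradient bound only on $\Omega$ because no strongly convex function is Lipschitz on all of $\mathbb R^d$. The learning rate of [1] is

$$
\eta_m=\frac{\lambda+L}{\lambda L(m+2)},\qquad\text{so that}\qquad \frac1{m+2}\le\lambda\eta_m\le\frac2{m+2}. \tag{2}
$$

**Errors.** The optimization, generalization and excess risk errors are

$$
\varepsilon_{\rm opt}=\mathbb E[F_{\mathcal S}(\theta_T)-F_{\mathcal S}(\theta^*_{\mathcal S})],\qquad
\varepsilon_{\rm gen}=\mathbb E[F(\theta_T)-F_{\mathcal S}(\theta_T)],\qquad
\varepsilon_{\rm exc}=\varepsilon_{\rm opt}+\varepsilon_{\rm gen}.
$$

**Replacing one sample.** Let $\mathcal S^{(i)}$ be $\mathcal S$ with $z_i$ replaced by an independent copy. For any possibly randomized rule $w(\mathcal S)\in\Omega$, the point $w(\mathcal S^{(i)})$ has the law of $w(\mathcal S)$ and is independent of $z_i$. Hence

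$$
\big|\mathbb E[(F-F_{\mathcal S})(w(\mathcal S))]\big|
=\Big|\frac1n\sum_i\mathbb E\big[\ell(w(\mathcal S^{(i)});z_i)-\ell(w(\mathcal S);z_i)\big]\Big|
\le G\max_i\mathbb E\|w(\mathcal S^{(i)})-w(\mathcal S)\|. \tag{3}
$$

## 4 Excess Risk Analysis of Lookahead

### 4.1 Main Result

Put $M=(T+1)k+2$, $\Delta=\mathbb E\|\theta_0-\theta^*_{\mathcal S}\|^2$, and

$$
U=AL\Big(\frac{k+2}{M}\Big)^{2\alpha}\Delta+C\,\frac{LG^2}{\lambda^2}\,\rho,\qquad
\Gamma=\frac{(Tk+1)^\alpha-1}{M^\alpha},
$$

where $A$, $C$ and $\rho$ are as follows.

| | $A$ | $C$ | $\rho$ |
|---|---|---|---|
| $0<\alpha<\frac12$ | $3/2$ | $16$ | $\dfrac1{(1-2\alpha)M^{2\alpha}}$ |
| $\alpha=\frac12$ | $3/2$ | $16$ | $\dfrac{\log(Tk+2)}{M}$ |
| $\frac12<\alpha\le1$ | $4$ | $90$ | $\dfrac1{(2\alpha-1)(Tk+2)}$ |

**Theorem 1.** *Under Assumption 1, lookahead with learning rate (2) satisfies*

$$
\varepsilon_{\rm opt}\le\frac U2,\qquad\qquad
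\varepsilon_{\rm exc}\le U+\frac{16G^2}{\lambda n}\,\Gamma .
$$

The first inequality is Theorem 1 of [1], improved by a factor of two. The second is Corollary 1 of [1]. We take these statements from Appendices D.1–D.3 of its supplement. The factor printed as $16G$ in D.3 is read as $16G^2$, which is what D.2 derives.

### 4.2 Results on the Generalization Error

Theorem 2 of [1] asserts separately that $\varepsilon_{\rm gen}\le16G^2\Gamma/(\lambda n)$. Its proof applies, at every step, a contraction lemma that requires strongly convex individual losses and $\eta_m\le2/(L+\lambda)$. Schedule (2) violates this inequality for roughly the first $L/(2\lambda)$ steps when $L/\lambda$ is large.

Our Theorem 1 does not need this assertion. For completeness, we prove it with half the constant under a weaker step-size condition than that lemma requires.

**Theorem 2.** *Let Assumption 1 hold, let each loss be $\lambda$-strongly convex, and put $\mu=\lambda L/(\lambda+L)$. If $0<\eta_m\le\frac1{\mu(m+2)}$ for $m\ge0$ and $\eta_m\le\frac2{L+\mu}$ for $m\ge1$, then*

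$$
|\varepsilon_{\rm gen}|\le\frac{8G^2}{\lambda n}\,\Gamma .
$$

This covers schedule (2) itself when $L\le4\lambda$. It covers every $L/\lambda$ once (2) is capped at $2/(L+\mu)$. Some restriction of this kind is necessary.

**Proposition 1.** *There is an absolute constant $c>0$ with the following property. For every large $n$, there are a problem satisfying Assumption 1, with $1$-strongly convex losses and $G=6$, and parameters $\alpha,k,T$, for which lookahead with learning rate (2) has*

$$
\varepsilon_{\rm gen}\ge\frac{c}{\sqrt{n\log n}} .
$$

Since $\Gamma\le1$, the unrestricted generalization bound is false, whatever absolute constant replaces $16$. The excess risk bound that was deduced from it is nevertheless true, by Theorem 1.

## A Limitation Discussion

We treat the strongly convex guarantee of [1], and do not address its separate results on convex, Polyak–Łojasiewicz or stagewise settings. Theorems 1 and 2 are upper bounds, so comparing them across $\alpha$ does not show that lookahead outperforms SGD. In Proposition 1, both the dimension and $L$ grow with $n$.

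## B Auxiliary Lemmas

**Lemma 1.** *Let $\alpha\in(0,1]$ and $b\ge0$. Suppose that nonnegative numbers $a_t$ satisfy*

$$
a_t\le\Big(1-\frac{2\alpha}{t+1}\Big)a_{t-1}+\frac{2\alpha b}{t(t+1)}\qquad(t\ge1). \tag{4}
$$

*Then for $T\ge1$,*

$$
a_T\le\frac{3a_0}{2(T+1)^{2\alpha}}+b\cdot
\begin{cases}
\frac{3}{2(1-2\alpha)(T+1)^{2\alpha}},&\alpha<\frac12,\\[4pt]
\frac{3\log(T+2)}{2(T+1)},&\alpha=\frac12,\\[4pt]
\frac{2}{(2\alpha-1)(T+1)},&\alpha>\frac12.
\end{cases}
$$

*Proof.* If $\alpha=\frac12$, then (4) reads $(t+1)a_t\le ta_{t-1}+b/t$. Sum over $t$ and use $1+\log T\le\frac32\log(T+2)$. The latter holds because $(T+2)^3\ge\frac{27}2T^2\ge e^2T^2$ by AM–GM.

Otherwise put $c=2\alpha b/(2\alpha-1)$. The sequence $c/(t+1)$ satisfies (4) with equality. Subtracting it gives

$$
a_T\le P\,(a_0-c)+\frac c{T+1},\qquad P=\prod_{t=1}^T\Big(1-\frac{2\alpha}{t+1}\Big),
$$

since all factors of $P$ are nonnegative.

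If $\alpha>\frac12$, Bernoulli's inequality bounds the $t$-th factor by $(\frac t{t+1})^{2\alpha}$, so $P\le(T+1)^{-2\alpha}$. Here $c\ge0$, and we drop $-Pc$.

If $\alpha<\frac12$, keep the first factor and bound the others by $(\frac{t+1}{t+2})^{2\alpha}$, again by Bernoulli's inequality. This gives

$$
P\le(1-\alpha)9^\alpha(T+2)^{-2\alpha}\le\tfrac32(T+1)^{-2\alpha},
$$

as $(1-\alpha)9^\alpha$ increases on $[0,\frac12]$. Here $0\le-c\le b/(1-2\alpha)$, and we drop $c/(T+1)$. $\square$

**Lemma 2.** *Under Assumption 1, every random point $\theta$, which may depend on $\mathcal S$, satisfies*

$$
\mathbb E[F(\theta)-F_{\mathcal S}(\theta^*_{\mathcal S})]\le L\,\mathbb E\|\theta-\theta^*_{\mathcal S}\|^2+\frac{4G^2}{\lambda n}.
$$

*Proof.* Write $w=\theta^*_{\mathcal S}$, $w'=\theta^*_{\mathcal S^{(i)}}$ and $\phi=\mathbb EF_{\mathcal S}(w)$. Strong convexity gives

$$
\lambda\|w'-w\|\le\|\nabla F_{\mathcal S}(w')\|=\|\nabla F_{\mathcal S}(w')-\nabla F_{\mathcal S^{(i)}}(w')\|\le 2G/n .
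$$

Thus $\mathbb EF(w)-\phi\le2G^2/(\lambda n)$ by (3).

Now add the smoothness inequalities at $w$ for the two opposite displacements $\pm(\theta-w)$. The gradient terms cancel, leaving

$$
F(\theta)+F(2w-\theta)\le2F(w)+L\|\theta-w\|^2 .
$$

Every fixed $u$ satisfies $F(u)=\mathbb EF_{\mathcal S}(u)\ge\phi$, so in particular $F(2w-\theta)\ge\phi$. Therefore $F(\theta)-\phi\le2(F(w)-\phi)+L\|\theta-w\|^2$. Take expectations. $\square$

## C Proof of the Results in Sec. 4

### C.1 Proof of Theorem 1

*Proof.* Let $a_t=\mathbb E\|\theta_t-\theta^*_{\mathcal S}\|^2$ and $B=4G^2/\lambda^2$. We derive a recursion for $a_t$ and read both errors off its solution.

**Step 1. One round.** Fix $t$ and let $r_m=\mathbb E\|v_m-\theta^*_{\mathcal S}\|^2$. The stochastic gradient is unbiased, and strong convexity gives $\langle\nabla F_{\mathcal S}(v),v-\theta^*_{\mathcal S}\rangle\ge\lambda\|v-\theta^*_{\mathcal S}\|^2$. Expanding the square in (1) and using (2), we get

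$$
r_{m+1}\le(1-2\lambda\eta_m)r_m+\eta_m^2G^2\le\frac m{m+2}\,r_m+\frac B{(m+2)^2}.
$$

Hence $(m+1)(m+2)r_{m+1}\le m(m+1)r_m+B$. Summing over the $k$ steps of the round yields

$$
r_{tk}\le\frac{t-1}{t}\cdot\frac{(t-1)k+1}{tk+1}\,a_{t-1}+\frac B{t(tk+1)}
\overset{①}{\le}\frac{t-1}{t+1}\,a_{t-1}+\frac{2B}{(k+1)\,t(t+1)},
$$

where ① uses $\frac{(t-1)k+1}{tk+1}\le\frac t{t+1}$ and $2(tk+1)\ge(t+1)(k+1)$. Convexity of the squared norm gives $a_t\le(1-\alpha)a_{t-1}+\alpha r_{tk}$. So (4) holds with $b=B/(k+1)$.

**Step 2. Optimization error.** Apply Lemma 1 and use $M\le(k+1)(T+1)$ to obtain

$$
a_T\le\frac32\Big(\frac{k+2}M\Big)^{2\alpha}\Delta+C'\,\frac{G^2}{\lambda^2}\,\rho,
$$

with $C'=6$ for $\alpha\le\frac12$ and $C'=8$ for $\alpha>\frac12$. Let $s=C-C'$, which is $10$ or $82$ respectively, and let $x=M^{-\alpha}$. Since $L\ge\lambda$ and $\rho\ge x^2$ in all three cases,

$$
La_T\le U-\frac{G^2}{\lambda}\,sx^2 . \tag{5}
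$$

Smoothness now gives $\varepsilon_{\rm opt}\le\frac L2a_T\le\frac U2$.

**Step 3. Excess risk error.** By Lemma 2, (5) and $n\ge1$,

$$
\varepsilon_{\rm exc}\le La_T+\frac{4G^2}{\lambda n}\le U+\frac{G^2}{\lambda n}(4-sx^2).
$$

It remains to compare constants:

$$
4-sx^2\overset{①}{\le}4+\frac{64}s-16x\overset{②}{\le}16(2^{-\alpha}-x)\overset{③}{\le}16\,\Gamma .
$$

Here ① is $(sx-8)^2\ge0$. For ②, note that $4+\frac{64}{10}<\frac{16}{\sqrt2}$ and $4+\frac{64}{82}<8$. Finally, ③ follows from $M\le2(Tk+1)$. $\square$

### C.2 Proof of Theorem 2

*Proof.* For $\eta\le2/(L+\mu)$, the map $v\mapsto v-\eta\nabla\ell(v;z)$ is $(1-\mu\eta)$-Lipschitz. Indeed, for a $C^2$ loss its symmetric Jacobian has spectrum in

$$
[1-\eta L,\,1-\eta\lambda]\subseteq[-(1-\mu\eta),\,1-\mu\eta],
$$

and the general case follows by mollification.

Run (1) on $\mathcal S$ and on $\mathcal S^{(i)}$ with the same indices, and mark the second run by primes. The sampled losses differ with probability at most $1/n$, so $\delta_m=\mathbb E\|v_m-v_m'\|$ satisfies

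$$
\delta_{m+1}\le(1-\mu\eta_m)\delta_m+2G\eta_m/n .
$$

This holds also for $m=0$, where the two runs start at the same point. With $K=2G/(\mu n)$, it says that

$$
K-\delta_{m+1}\ge(1-\mu\eta_m)(K-\delta_m),\qquad\text{where }1-\mu\eta_m\ge\frac{m+1}{m+2}.
$$

Put $e_t=K-\mathbb E\|\theta_t-\theta'_t\|$ and $q_t=\frac{(t-1)k+1}{tk+1}$. If $e_{t-1}\ge0$, then round $t$ ends with $K-\delta_{tk}\ge q_te_{t-1}$. The triangle inequality and weighted AM–GM give

$$
e_t\ge(1-\alpha+\alpha q_t)\,e_{t-1}\ge q_t^\alpha e_{t-1}\ge0 .
$$

As $e_0=K$, the product telescopes to $e_T\ge K(Tk+1)^{-\alpha}$. By (3), $\mu\ge\lambda/2$ and $M\le2(Tk+1)$,

$$
|\varepsilon_{\rm gen}|\le GK\big(1-(Tk+1)^{-\alpha}\big)\le\frac{8G^2}{\lambda n}\,\Gamma .\qquad\square
$$

### C.3 Proof of Proposition 1

*Proof.* We build a loss that drives the iterates into coordinates on which every training sample vanishes. Write $\theta[j]$ for the $j$-th coordinate, $\mathbf e_j$ for the $j$-th basis vector, and $\odot$ for the coordinatewise product.

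**Step 1. Construction.** Let $N=\lceil2n\log n\rceil$. Let $z\in\{0,1\}^d$ have its first $N$ coordinates equal to zero and the others independent fair bits. Call a coordinate $j>N$ *unseen* if $z[j]=0$ for all $z\in\mathcal S$. Choose $d$ so large that there are at least $N$ unseen coordinates with probability at least $1-1/n$.

Let $\mathcal E$ be the event that this occurs and that all $n$ indices are drawn in the first $N$ steps. Then $\mathbb P(\mathcal E^c)\le1/n+ne^{-N/n}\le2/n$.

Put $\gamma=1/(n\sqrt d)$, choose $\gamma>\theta_0[1]>\dots>\theta_0[d]>0$, and define the convex, $3$-Lipschitz function

$$
h(\theta;z)=\max_j\theta[j]+\gamma\langle z,\theta\rangle+\big(\|z\odot\theta\|-2/n\big)_+ .
$$

Let $\tilde h$ be its convolution with a smooth symmetric probability density supported in a ball of radius $r\le1/n$, to be fixed below. The loss

$$
\ell(\theta;z)=\tfrac12\|\theta\|^2+\tilde h(\theta;z)
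$$

is $1$-strongly convex and $L$-smooth for some finite $L$. Take $\lambda=1$, $k=1$, $T=2N$ and $\alpha=L/(L+1)$.

Since $\eta_m\le1$ and $\|\nabla\tilde h\|\le3$, all iterates and empirical minimizers lie in the ball of radius $3$. Thus Assumption 1 holds with $G=6$. Moreover $\alpha\eta_m=1/(m+2)$, whatever $L$ is, so

$$
(m+2)\theta_{m+1}=(m+1)\theta_m-\nabla\tilde h(\theta_m;z_{i_m}). \tag{6}
$$

**Step 2. Trajectory on $\mathcal E$.** First run (6) with $h$ in place of $\tilde h$. Let $j_0,\dots,j_{2N-1}$ list $1,\dots,N$, followed by the first $N$ unseen coordinates. We claim that for $m\le2N$,

$$
(m+1)\theta_m=\theta_0-\sum_{p<m}\big(\mathbf e_{j_p}+\gamma z_{i_p}\big). \tag{7}
$$

This is clear for $m=0$. Suppose it holds at $m$. Every $z\in\mathcal S$ vanishes at all the $j_p$, so $\|z\odot\theta_m\|\le\gamma\sqrt d=1/n$. The last term of $h(\cdot;z)$ is therefore zero near $\theta_m$.

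Coordinates touched by the sum in (7) are negative, while the others remain positive and keep their initial order. For $m<2N$, the unique largest coordinate is thus the first untouched one. That coordinate is $j_m$; for $m\ge N$ this uses the fact that every sample has already been drawn. So $h(\cdot;z_{i_m})$ is affine near $\theta_m$, with gradient $\mathbf e_{j_m}+\gamma z_{i_m}$. This proves (7) at $m+1$.

There are finitely many such trajectories, and symmetric convolution preserves affine functions. We can therefore fix $r$ so small that (7) also holds with $\tilde h$.

**Step 3. Generalization error.** On $\mathcal E$, the output $\theta_T$ has $N$ unseen coordinates of magnitude at least $\frac{1-\gamma}{2N+1}\ge\frac1{6N}$. For a fresh $z$, Jensen's inequality gives

$$
\mathbb E_z\|z\odot\theta_T\|\ge\|(\mathbb Ez)\odot\theta_T\|\ge\frac1{12\sqrt N}.
$$

By Step 2, the last term of $h(\theta_T;z)$ vanishes for every $z\in\mathcal S$. The terms independent of $z$ cancel in $F-F_{\mathcal S}$. The linear term, the threshold $2/n$ and the smoothing each contribute $O(1/n)$. Hence on $\mathcal E$,

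$$
(F-F_{\mathcal S})(\theta_T)\ge\frac1{12\sqrt N}-O(1/n).
$$

Off $\mathcal E$, this difference is at least $-O(1)$ because $\|\theta_T\|\le3$. All implied constants are absolute, and $\mathbb P(\mathcal E^c)\le2/n$. Therefore $\varepsilon_{\rm gen}\ge\frac1{12\sqrt N}-O(1/n)$, which proves the claim. $\square$
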